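# Weak Simplicial Bisimilarity under Subcritical Noise: A Gap in the Size of Minimal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the model reduction offered by weak simplicial bisimilarity survives random noise. We colour the $N$ cells of the standard triangulation of a $d$-dimensional torus, $d\ge 2$, independently. The colouring law is periodic and has full support, and clusters of non-background cells have exponentially decaying size. We show that the minimal model then has $N^{\alpha+o(1)}$ states with high probability, and that the exponent has a gap: either $0<\alpha\le 1-1/d$ or $\alpha=1$. The gap is sharp. For uniform subcritical noise of density $\varepsilon$ in $q$ colours, the first case holds when $q\varepsilon^{d-1}$ is small and the second when it is large. In dimension two both cases occur for every $q$, hence already with one proposition letter. We also add noise to a two-dimensional pattern and show that, as the noise vanishes, the exponent tends to $0$ for weak simplicial bisimilarity while the corresponding growth rate tends to $1$ for simplicial bisimilarity.

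## 1 Introduction and Related Work

Minimisation modulo bisimilarity allows a model checker to work on a quotient instead of the original model. Its value depends on how small that quotient is. For polyhedral models, the spatial logic $\mathrm{SLCS}_\gamma$ and simplicial bisimilarity were introduced in [3]. Bezhanishvili et al. [1] proposed the weaker logic $\mathrm{SLCS}_\eta$ and weak simplicial bisimilarity in order to obtain smaller quotients. Their main example shrinks from 11,205 cells to 7 states, and it was deliberately chosen to be symmetric. A minimisation procedure and further experiments are given in [2], whose authors note that they have no general measure of the gain. Experiments on digital images are reported in [4].

In this paper we ask what remains of the reduction when random noise destroys the symmetry. We colour a regular mesh with $N$ cells on the $d$-torus independently, and we assume that the non-background cells are subcritical in the sense of percolation. The minimal model then has $N^{\alpha+o(1)}$ states, and **$\alpha$ never lies strictly between $1-1/d$ and $1$**. Up to subpolynomial factors, the minimal model is either no larger than a cross-section of the mesh or as large as the whole mesh. For uniform noise we locate the change of regime up to a constant factor when there are many colours. In dimension two we show that it occurs for any number of colours. In both cases it takes place strictly below the percolation threshold.

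The idea behind the gap is the following. Bisimilarity records which kinds of island lie inside an enclosure. A wall around a cube of side $L$ has probability $e^{-O(L^{d-1})}$, while the enclosed islands carry about $L^{d\alpha}$ bits. Once $d\alpha>d-1$, walled cubes are varied enough to force $\alpha=1$.

Average-case results are known for related partitions. Colour refinement, the counting version of bisimilarity, separates all vertices of a dense random graph [5]. It does the same for any graph after a mild random perturbation of its edges [6]. Merging equal subtrees of a random tree saves only a polylogarithmic factor [7]. The number of distinct cluster sizes in percolation is studied in [10], and the distribution of nesting trees of random nodal sets in [9]. We know of no earlier asymptotic result on the size of spatial minimal models.

We borrow several tools. The passage to monochromatic components goes back to the encoding in [2]. We count distinct types as in Karlin's urn scheme [8]. The boundary argument in Lemma 3 is Timár's [13], and the percolation estimates come from [11, 12].

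Sect. 2 fixes the setting. Sect. 3 reduces the problem to counting types of islands. Sect. 4 shows that the exponent exists, and Sect. 5 proves the gap. Uniform noise is treated in Sect. 6. Sect. 7 compares the two bisimilarities on an example, and Sect. 8 concludes. Three structural proofs are given in Appendix A.

## 2 Background and Notation

**Logic.** Write $\sigma\preceq\sigma'$ if the cell $\sigma$ is a face of the cell $\sigma'$. Distinct comparable cells are *adjacent*. The logic $\mathrm{SLCS}_\eta$ has proposition letters, Boolean connectives and the operator $\eta$. A cell $\sigma_0$ satisfies $\eta(\Phi_1,\Phi_2)$ iff there are cells $\sigma_1,\dots,\sigma_\ell$, with $\ell\ge1$, such that:

- consecutive cells are comparable and $\sigma_\ell\preceq\sigma_{\ell-1}$;
- $\sigma_\ell\models\Phi_2$, and $\sigma_i\models\Phi_1$ for all $0\le i<\ell$.

Two points are weakly simplicial bisimilar iff their cells satisfy the same $\mathrm{SLCS}_\eta$ formulas [1]. The same holds for simplicial bisimilarity and $\mathrm{SLCS}_\gamma$ [3]. The latter logic expresses $\eta$ and also $\Diamond$, where $\sigma\models\Diamond\Phi$ iff some $\sigma'\succeq\sigma$ satisfies $\Phi$.

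**The mesh.** Fix $d\ge2$. The Freudenthal triangulation $\Lambda$ of $\mathbb R^d$ consists of the faces of the simplexes $v_0\dots v_d$, where $v_0\in\mathbb Z^d$ and the differences $v_i-v_{i-1}$ are the $d$ unit vectors in some order. Let $G$ be the adjacency graph of its cells, $\Delta$ the maximal degree of $G$, and $\kappa$ the number of cells modulo $\mathbb Z^d$. A union of cells is topologically connected iff it is connected in $G$. We use three standard facts.

- **(G1)** A cell lies in at most $(e\Delta)^k$ connected sets of $k$ cells.
- **(G2)** There is $a>0$ such that at least $a|H|^{1-1/d}$ edges leave every finite set $H$ of cells.
- **(G3)** Every cycle of $G$ is a sum of triangles modulo 2.

Fact (G2) holds because $G$ has bounded degree and is quasi-isometric to $\mathbb Z^d$. Fact (G3) holds because $G$ is the 1-skeleton of the barycentric subdivision of $\Lambda$. A *block* is the set of cells of a closed cube with integer corners.

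**Random models.** There are $q+1\ge2$ colours, each standing for a different set of proposition letters. The background colour is *white*, and one of the others is called *black*. A *cluster* is a connected component of the set of non-white cells.

**Definition 1 (Colour law).** A *colour law* $\mu$ assigns to each cell of $\Lambda$ a distribution with full support on the colours, invariantly under $\mathbb Z^d$. Cells are coloured independently. The law is *subcritical* if, for some $c>0$, every cell lies in a cluster of at least $k$ cells with probability $O(e^{-ck})$.

For $n\ge3$, let $\mathcal P_n$ be the polyhedral model obtained by colouring the torus $\Lambda/n\mathbb Z^d$ independently according to $\mu$. It has $N=\kappa n^d$ cells. Let $W_n$ and $S_n$ be its numbers of weak simplicial and of simplicial bisimilarity classes. Thus $W_n$ is the number of states of the minimal model of [1].

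We write *whp* for "with probability tending to 1". Terms $o(1)$ in statements about random variables tend to $0$ in probability. Constants may depend on $d$ and $\mu$ unless stated otherwise.

## 3 Islands and Their Types

A *region* is a connected component of the set of cells of one colour. The *region graph* has the coloured regions as states and two transition relations between distinct regions:

- $A\to B$ if some cell of $A$ is adjacent to a cell of $B$;
- $A\downarrow B$ if some cell of $A$ has a face in $B$.

We write $\simeq$ for ordinary bisimilarity on such graphs. The following is a form of the encoding of [2] (see Sect. A.1).

**Lemma 1.** *In a finite model, two cells satisfy the same $\mathrm{SLCS}_\eta$ formulas iff their regions are bisimilar.*

A *chain* is a sequence of regions $A_0,\dots,A_m$ such that, for each $i<m$, the regions adjacent to $A_i$ are exactly $A_{i+1}$ and, if $i>0$, $A_{i-1}$.

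**Lemma 2.** *If $(A_i)$ and $(B_i)$ are chains of equal length and $A_0\simeq B_0$, then $A_i\simeq B_i$ for all $i$.*

*Proof.* If $A_i\simeq B_i$ with $i<m$, their neighbours represent the same set of classes. If also $A_{i-1}\simeq B_{i-1}$, or $i=0$, this forces $A_{i+1}\simeq B_{i+1}$. ∎

Let $C$ be a finite cluster in a colouring of $\Lambda$. Its *holes* are the finite components of $G\setminus C$. Its *island* $I(C)$ is the union of $C$ and its holes. If $C$ lies in a block, so does $I(C)$. The next lemma is proved in Sect. A.2.

**Lemma 3.**

1. *Two islands are either nested, or disjoint and non-adjacent.*
2. *Deleting from a hole $H$ of $C$ the maximal islands contained in $H$ leaves one white region, the* lake *of $H$. The lake contains all cells of $H$ adjacent to $C$, and all cells adjacent from outside to a deleted island.*
3. *If the clusters have bounded size, deleting all maximal islands from $\Lambda$ leaves one white region, the* sea.

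**Definition 2 (Type).** Let $\Gamma(C)$ be the region graph of $I(C)$ with an extra state $*$ that stands for all cells outside $I(C)$. This state has a fresh colour and no outgoing transitions. The *type* $\tau(C)$ is the set of bisimilarity classes of the regions of $\Gamma(C)$.

Lemma 2 also applies in these graphs, with $*$ ignored. A cluster is *interior* to a block if it lies in the open cube. The interior clusters of a block, and their types, are determined by the colours in the block.

Suppose that all clusters of $\mathcal P_n$ have at most $\log^2n$ cells and that $n$ is large. Lifting the colouring to $\Lambda$ then defines islands, types and the sea in $\mathcal P_n$. We call $\mathcal P_n$ *rooted* if, in addition, the sea is bisimilar to no other region. The *root* of such a model is the sea, and the root of a graph $\Gamma(C)$ is $*$.

The *depth* of a state is the least number of white non-root states on a $\to$-path from it to the root, counting the state itself. Bisimilar states have equal depth.

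**Lemma 4.** *Let $C$ and $C'$ be clusters of one rooted model, or clusters contained in the islands of graphs $\Gamma(C_0)$ and $\Gamma(C_0')$. If a region of $C$ is bisimilar there to a region of $C'$, then $\tau(C)=\tau(C')$.*

*Proof.* Suppose that $I(C)$ is properly contained in exactly $i$ islands of its graph. By Lemma 3, the regions of $C$ have depth $i$, and so does the lake or root surrounding $I(C)$. White regions inside $I(C)$ have greater depth. Since depth is preserved, the same holds for $C'$ with the same $i$.

Hence the region surrounding either island is bisimilar to no region inside the other. Restrict $\simeq$ to the regions of the two islands and add the pair $(*,*)$. The result is a bisimulation between $\Gamma(C)$ and $\Gamma(C')$. It relates at least one pair of regions, and both islands are connected. So it relates every region of either island to a region of the other. ∎

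By Lemma 4, the set of types of the clusters contained in $I(C)$ depends only on $T=\tau(C)$. We denote it by $\mathrm{sub}(T)$.

**Example 1 (Towers).** Let $y\in\{0,1\}^m$. For $1\le i\le m$, let the $i$-th *shell* be $\{2i-1\le|x|_\infty\le2i\}$ if $y_i=0$, and its interior if $y_i=1$. The *tower* of $y$ is the colouring of $[-2m-1,2m+1]^d$ in which the shells are black and all other cells are white.

The regions from the centre to the last shell form a chain. Shell $i$ has a $\downarrow$-transition iff $y_i=1$. By Lemma 2, different towers of height $m$ have non-bisimilar centres in any model. Shell $i$ is the only black region of depth $m-i$ in the island of the last shell. So the last shells have $2^m$ different types, which we call *tower types*. Each tower has probability $e^{-O(m^d)}$. ⋄

Let $D_n$ be the number of types of clusters in $\mathcal P_n$.

**Lemma 5.** *Let $\mu$ be subcritical. Then whp $\mathcal P_n$ is rooted, maximal islands of equal type meet the same bisimilarity classes, and*
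$$D_n\le W_n\le 1+O(D_n\log^{2d}n).$$

*Proof.* By subcriticality, whp all clusters have at most $\log^2n$ cells. Then all islands have $O(\log^{2d}n)$ cells. Relate regions of maximal islands when they are bisimilar in their graphs $\Gamma$. Together with the identity, this is a bisimulation on the region graph of $\mathcal P_n$. With Lemma 1, this proves the second claim and the upper bound.

Let $m=\lfloor(\log n)^{1/(d+1)}\rfloor$. Each tower of height $m$ occurs with probability $n^{-o(1)}$ in each of $n^{d-o(1)}$ disjoint blocks. So whp all of them occur, and $W_n\ge2^m$.

Suppose that the sea is bisimilar to a region of a maximal island $I$. Then the set of classes meeting $I$ is closed under adjacency, so it contains all classes. This gives $2^m\le|I|=O(\log^{2d}n)$, which is false for large $n$. Hence the model is rooted, and Lemma 4 gives the lower bound. ∎

## 4 The Reduction Exponent

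The exponent will measure how cheaply a bounded piece of the mesh can produce an unpredictable type.

**Definition 3 (Generator).** An *$(L,u,h)$-generator* consists of a block of side at most $L$, an event $E$, and a rule that selects an interior cluster whenever $E$ holds. The event and the rule depend only on the colours in the block. The selected type $\tau$ must satisfy
$$\Pr(E)\ge e^{h-u}\qquad\text{and}\qquad \Pr(\tau=T\mid E)\le e^{-h}\ \text{ for all }T.$$

Necessarily $h\le u$. A generator remains one when $L$ or $u$ is increased, or $h$ is decreased. Translates of a generator in disjoint blocks are independent. We say that a translate *succeeds* if its event holds.

A block has a *wall* if the cells at sup-distance in $[1,2]$ from it are black, and those at distance in $(0,1)\cup(2,3]$ are white. For a block of side $L$, this event is independent of the block and has probability $e^{-O(L^{d-1})}$. The black cells form a cluster, also called the wall, whose island contains the block.

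Let $f(u)$ be the supremum of $h/u$ over all $(u,u,h)$-generators. For large $u$ we have $0\le f(u)\le1$, since an isolated black vertex gives $h=0$.

**Lemma 6.** *For every colour law, the limit $\alpha=\lim_{u\to\infty}f(u)$ exists. Every $(L,u,h)$-generator with $L,u\ge2$ satisfies*
$$\alpha u\ge h-K\log(Lu),$$
*where $K$ depends only on $d$ and on a lower bound for the colour probabilities.*

*Proof.* We may assume $h\ge0$. Let $j\ge K_0L^{d-1}$ be an integer, where $K_0$ is a large constant. Place $j^d$ disjoint translates of the generator in a block of side at most $j(L+1)$. Let $E'$ be the event that all of them succeed and that this block has a wall. Select the wall.

The wall is present with probability at least $e^{-j^d}$. Its island has at most $j^{3d}$ cells, so $|\mathrm{sub}(T)|\le j^{3d}$ for each type $T$ that it can have. Given $E'$, the $j^d$ types selected by the translates are independent. If the wall has type $T$, they all lie in $\mathrm{sub}(T)$. This has probability at most $(j^{3d}e^{-h})^{j^d}$. We obtain a generator with parameters
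$$\big(\,j(L+1)+6,\ \ j^d(u+1),\ \ j^d(h-3d\log j)\,\big).\tag{1}$$
Its first parameter is at most its second.

Put $t=d^2+2$. Let $u$ be large, $L=u$ and $u^t\le v\le u^{t^2}$. Take $j=\lfloor(v/(u+1))^{1/d}\rfloor$, so that $j\ge u^d$. Then $j^d(u+1)\le v$ and $j^d/v=(1-O(1/u))/u$. Hence (1) gives
$$f(v)\ge f(u)-O(\log u/u).$$
Iterate along $u,u^t,u^{t^2},\dots$. The errors are summable, so the same bound holds for all $v\ge u^t$. Therefore the limit exists, and $\alpha\ge f(u)-O(\log u/u)$.

For an arbitrary generator, apply (1) with $j=\lceil K_0L^{d-1}\rceil$, and then use this last inequality at $j^d(u+1)$. ∎

We call $\alpha$ the *reduction exponent* of $\mu$. Let $x_L(T)$ be the probability that a block of side $L$ has an interior cluster of type $T$.

**Lemma 7.** *Let $L\ge2$.*

1. *Let $F$ be a non-empty set of types with $x\le x_L(T)\le2x$ for all $T\in F$, where $x>0$. Then there is an $(L,\log(1/x),h)$-generator with $e^h=\Omega(|F|/L^d)$ that selects only types in $F$.*
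2. *For $0<x\le1/8$, at most $x^{-\alpha}(L\log(1/x))^{O(1)}$ types have $x_L(T)\ge x$.*
3. *$\alpha>0$.*

*Proof.* For (1), let $E$ be the event that the block has an interior cluster with type in $F$, and select one. The block has $M=O(L^d)$ cells, so $\Pr(E)\ge|F|x/M$. Each type is selected with probability at most $2x$. Take $e^h=|F|/(2M)$.

For (2), split $[x,1]$ into $O(\log(1/x))$ dyadic ranges. Apply (1) and Lemma 6 to each range.

If $\alpha=0$, then (2) applied to the tower types gives $2^m\le m^{O(1)}$ for all $m$. This proves (3). ∎

**Lemma 8.** *Let $\mu$ be subcritical. Then whp $D_n\le n^{d\alpha+o(1)}$. The same bound holds for the number of types of the interior clusters of a block of side $n$.*

*Proof.* This is trivial if $\alpha=1$, so let $\alpha<1$. Whp each cluster in question is interior to one of $M=O(n^d)$ blocks of side $L=O(\log^2n)$. The expected number of types of such clusters is at most $\sum_T\min(1,Mx_L(T))$.

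Group the types with $x_L(T)<1/M$ dyadically. By Lemma 7(2), the sum is at most
$$\sum_{i\ge0}2^{-i+1}(2^iM)^\alpha\big(L\log(2^iM)\big)^{O(1)}=M^{\alpha+o(1)}.$$
Markov's inequality completes the proof. ∎

**Lemma 9.** *Let $\mu$ be subcritical. For each $n$, take an $(L,u,h)$-generator with $L=n^{o(1)}$ and event $E$. Let $m\to\infty$ be integers with $m=o(\Pr(E)(n/L)^d)$ and $m=o(e^h)$. Then whp $W_n\ge m/2$.*

*Proof.* The torus contains $\Omega((n/L)^d)$ disjoint translates, and whp at least $m$ of them succeed. Condition on the set of successes. Among the first $m$ selected types, the expected number of equal pairs is at most $m^2e^{-h}=o(m)$. So whp $D_n\ge m/2$, and Lemma 5 applies. ∎

Use Lemma 9 with $L=u=\log N$, $h=(\alpha-o(1))u$ and $m=\lfloor N^{\alpha-\delta}\rfloor$, for any $0<\delta<\alpha$. Together with Lemmas 5 and 8, this gives our first result.

**Theorem 1.** *For every subcritical colour law, $0<\alpha\le1$ and $W_n=N^{\alpha+o(1)}$.*

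## 5 The Gap Theorem

In Lemma 6 we paid for every translate to succeed. We now pay for the wall only, and leave its inside to chance.

**Lemma 10.** *Let $\mu$ be subcritical, $\alpha>1-1/d$ and $0<\delta<d\alpha-d+1$. For all large integers $L$ there is an $(L+6,\ m+O(L^{d-1}),\ m)$-generator with $m=\lceil L^{d\alpha-\delta}\rceil$.*

*Proof.* Put $u=(d+\delta)\log L$. Take a $(u,u,h)$-generator with $e^h=L^{\alpha(d+\delta)+o(1)}$. A block $Q$ of side $L$ contains $L^{d-o(1)}$ disjoint translates of it. The expected number of successes is at least
$$L^{d-o(1)}e^{h-u}=L^{d\alpha-(1-\alpha)\delta-o(1)}.$$
Since $\alpha>0$, whp there are at least $m$ successes.

Condition on $Q$ having a wall, and let $\tau$ be the type of the wall. The clusters in its island are the wall itself, the interior clusters of $Q$, and $O(L^{d-1})$ clusters that meet the boundary of $Q$. We have $d\alpha>d-1$. So by Lemma 8, whp
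$$|\mathrm{sub}(\tau)|\le s,\qquad\text{where } s=L^{d\alpha+\alpha\delta/2}.$$

Let $E'$ be the event that the wall is present, that at least $m$ translates succeed, and that $|\mathrm{sub}(\tau)|\le s$. Select the wall. For large $L$ we have $\Pr(E'\mid\text{wall})\ge1/2$. Hence $\Pr(E')\ge e^{-O(L^{d-1})}$.

Fix a type $T$ with $|\mathrm{sub}(T)|\le s$. Given the wall and the set of successes, the selected types are independent. Each lies in $\mathrm{sub}(T)$ with probability at most $se^{-h}=L^{-\alpha\delta/2+o(1)}$. Therefore
$$\Pr(\tau=T\mid E')\le2(se^{-h})^m\le e^{-m}$$
for large $L$. All other types have probability $0$ on $E'$. ∎

**Theorem 2 (Gap).** *For every subcritical colour law, exactly one of the following holds.*

1. *$0<\alpha\le1-1/d$. In particular, $W_n\le n^{d-1+o(1)}$.*
2. *$\alpha=1$, and $W_n=N\exp\big(-(\log N)^{1-1/d+o(1)}\big)$.*

*Proof.* Suppose $\alpha>1-1/d$. In Lemma 10 we have $L^{d-1}=o(m)$. So Lemma 6 gives $\alpha\ge1-o(1)$ as $L\to\infty$, that is, $\alpha=1$. It remains to estimate $W_n$ in this case.

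For the lower bound, fix $0<\delta<1$ and apply Lemma 10 with $L=\lceil(2\log N)^{1/(d-\delta)}\rceil$. The resulting generator has $e^h\ge N^2$ and $\Pr(E)\ge e^{-O(L^{d-1})}$. By Lemma 9, whp
$$W_n\ge N\exp\big(-O((\log N)^{(d-1)/(d-\delta)})\big).$$
Here $\delta$ can be taken arbitrarily small.

For the upper bound, choose $c>0$ so small that, up to translation, there are at most $N^{1/2}$ coloured connected sets with at most $c\log N$ cells. This is possible by (G1). By Lemma 5, the maximal islands of at most this size meet $O(N^{1/2}\log N)$ classes.

By (G2), every cluster satisfies $a|I(C)|^{1-1/d}\le\Delta|C|$. So a larger island has $|C|=\Omega((\log N)^{1-1/d})$, and always $|I(C)|=O(|C|^2)$. By subcriticality and Markov's inequality, whp the larger islands together contain at most $N\exp(-\Omega((\log N)^{1-1/d}))$ cells. ∎

## 6 Uniform Noise

We now show that both cases of Theorem 2 occur. We begin with a criterion for the first case, valid for any subcritical law.

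A *shape* is a finite connected set of cells with a non-white colouring, taken up to translation. Its *weight* $w(C)$ is the probability that the cells of one translate receive these colours.

The *code* of a cluster is defined by recursion on nesting. It consists of the shape of the cluster and, for each hole $H$, the *set* of codes of the clusters of the maximal islands in $H$. The next lemma is proved in Sect. A.3.

**Lemma 11.** *Clusters with the same code have the same type.*

**Lemma 12.** *Let $\mu$ be subcritical, $0<\beta\le1$ and $z>0$. Suppose that*
$$\sum_{\text{shapes }C}w(C)^\beta\exp\Big(z\sum_{\text{holes }H\text{ of }C}|H|^\beta\Big)\le z.\tag{2}$$
*Then $\alpha\le\beta$.*

*Proof.* For a code $c$ with shape $C$ and sets $Y_H$, define recursively
$$w(c)=w(C)\prod_H\prod_{c'\in Y_H}|H|\,w(c').$$
A given translate of $C$ is a cluster with code $c$ with probability at most $w(c)$. To see this, choose in each hole $H$ one cluster for each $c'\in Y_H$, and continue recursively. The chosen clusters are disjoint and have prescribed colours. Each has at most $|H|$ possible positions in its hole. A union bound over the positions proves the claim.

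Let $Z_r$ be the sum of $w(c)^\beta$ over all codes with at most $r$ levels of nesting, with $Z_0=0$. Summing over all sets $Y_H$ gives
$$Z_{r+1}\le\sum_Cw(C)^\beta\prod_H\prod_{c'}\big(1+|H|^\beta w(c')^\beta\big)\le\sum_Cw(C)^\beta\exp\Big(Z_r\sum_H|H|^\beta\Big),$$
where $c'$ ranges over the codes with at most $r$ levels. By (2) and induction, $Z_r\le z$ for all $r$.

So the expected number of codes of clusters of $\mathcal P_n$ with at most $\log^2n$ cells is at most
$$\sum_c\min(1,n^dw(c))\le n^{d\beta}z.$$
Lemmas 11 and 5 and Theorem 1 give $\alpha\le\beta$. ∎

Put $b=\Delta/a$. By (G2),
$$\sum_H|H|^\beta\le b|C|\qquad\text{whenever }\beta\le1-1/d.\tag{3}$$

*Uniform noise* of density $\varepsilon$ gives each cell each non-white colour with probability $\varepsilon/q$. Let $p_c\in(0,1)$ be the threshold of site percolation on $G$. On a quasi-transitive graph, cluster sizes have exponential tails below the threshold [11, Thm. 3]. So uniform noise is subcritical for $\varepsilon<p_c$.

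**Theorem 3.** *There is a constant $A$, depending only on $d$, such that the following hold for uniform noise with $q\ge1$ and $0<\varepsilon<p_c$.*

1. *If $q\varepsilon^{d-1}\le A^{-d}$, then*
$$\frac{\log(q/A)}{\log(q/\varepsilon)}\le\alpha\le\frac{\log(Aq)}{\log(q/\varepsilon)}\le1-\frac1d.$$
2. *If $q\varepsilon^{d-1}>A^d$, then $\alpha=1$.*

*Proof.* Put $\beta=\log(Aq)/\log(q/\varepsilon)$. The hypothesis of (1) says exactly that $\beta\le1-1/d$. By (G1) and (3), the left side of (2) with $z=1$ is at most
$$\kappa\sum_{k\ge1}\big(e^{1+b}\Delta\,q(\varepsilon/q)^\beta\big)^k=\kappa\sum_{k\ge1}\big(e^{1+b}\Delta/A\big)^k.$$
This is at most $1$ for large $A$, so $\alpha\le\beta$.

For the lower bound we may assume $q\ge2$. Let $v_0,v_1,\dots$ be a lattice path that uses the $d$ unit vectors in cyclic order. Let $\sigma_i$ be the cell spanned by $v_i,\dots,v_{i+d}$, and $\varphi_i$ the cell spanned by $v_{i+1},\dots,v_{i+d}$. Then
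$$\sigma_0,\varphi_0,\dots,\sigma_{m-1},\varphi_{m-1}$$
is an induced path in $G$. Its neighbours are faces of $\sigma_0,\dots,\sigma_m$, so it has at most $(2^d-2)m+O(1)$ neighbours. It has no holes. Indeed, every cell off the path has a vertex, and the ray from that vertex in direction $(1,\dots,1)$ avoids the path.

Colour the neighbours white. Give the path non-white colours so that consecutive cells differ. There are at least $(q-1)^{2m}$ such colourings. Each has probability
$$\Omega\big((\varepsilon(1-\varepsilon)^g/q)^{2m}\big),\qquad g=2^{d-1}-1.$$
The cells of the path form a chain of regions. By Lemma 2, the colouring is determined by the class of $\sigma_0$ in the graph $\Gamma$. A type has at most $2m$ classes, so at most $2m$ colourings share a type. Lemma 7(2), with $L=O(m)$ and $m\to\infty$, gives
$$\alpha\ge\frac{\log(q-1)}{\log\big(q/(\varepsilon(1-\varepsilon)^g)\big)}.$$

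Since $\alpha\le1$ and $\varepsilon<p_c$, it follows that $\alpha\ge\log(q/A)/\log(q/\varepsilon)$ for large $A$. Under the hypothesis of (2) this bound exceeds $1-1/d$, so $\alpha=1$ by Theorem 2. ∎

Take $\varepsilon=q^{1-1/\beta}$ with $0<\beta<1$, and let $q\to\infty$. If $\beta<1-1/d$, then $\alpha\to\beta$. If $\beta>1-1/d$, then $\alpha=1$ for large $q$. So the gap is sharp.

**Corollary 1.** *For each $d\ge2$, the closure of the set of reduction exponents of subcritical colour laws is $[0,1-1/d]\cup\{1\}$.*

Theorem 3(2) needs many colours. In dimension two we can do without them. There, after a linear change of coordinates, $G$ is a periodic triangulation of the plane with all the symmetries of the regular triangular lattice. We use two classical facts about site percolation on such a graph [12, Chs. 3 and 6]:

- $p_c=1/2$;
- at density $1/2$, the annulus between concentric blocks of sides $L$ and $3L$ contains an open circuit around the inner block with probability bounded away from $0$ as $L\to\infty$.

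**Theorem 4.** *Let $d=2$ and $q\ge1$. There is $\varepsilon_0<1/2$ such that uniform noise has $\alpha=1$ for all $\varepsilon\in(\varepsilon_0,1/2)$.*

*Proof.* We construct a generator at $\varepsilon=1/2$, where Lemmas 6 and 7 still apply, and then perturb $\varepsilon$. Limits refer to $m\to\infty$. Put $r=m^3$.

*Choice of scale.* Each of the $2^m$ tower types of height $m$ has $x_r(T)\ge e^{-O(m^2)}$. By the pigeonhole principle, there are $x\ge e^{-O(m^2)}$ and a set $F$ of $\Omega(2^m/m^2)$ tower types with $x\le x_r(T)\le2x$ on $F$. Since $\sum_Tx_r(T)=O(r^2)$, we have $x=O(r^2/|F|)$.

Put $L=\lceil(xr^4)^{-1/2}\rceil$. Then $L/r\to\infty$ and $\log L=O(m^2)$. Let $Q$ and $Q'$ be concentric blocks of sides $L$ and $11L$.

*Many successes.* Fill $Q$ with $\Omega(L^2/r^2)$ disjoint translates of the generator that Lemma 7(1) provides for $F$. Each succeeds with probability $\Omega(|F|x/r^2)$. The expected number of successes is $\Omega(|F|r^{-8})$. So whp there are at least $k=\lfloor|F|r^{-9}\rfloor$ successes.

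*Large clusters do not have tower type.* Partition the plane into half-open squares of side $6$. Call a square *spoilt* if it is black except for one white vertex and one white triangle. These are at fixed non-adjacent positions, with all their neighbours inside the square.

Explore the cluster of a given cell by repeatedly revealing a square that contains an unrevealed neighbour of the part found so far. Each new square is spoilt with a fixed positive probability, independently of the past. If it is spoilt, its black cells join the cluster. The cluster then has two lakes of depth $1$, of which exactly one has a $\downarrow$-transition. A tower type has only one white class of depth $1$, so the cluster does not have tower type.

A finite cluster that is interior to no block of side $r$ meets $\Omega(r)$ squares. The probability that some such cluster meets $Q'$ and has tower type is therefore at most $O(L^2)e^{-\Omega(r)}=o(1)$.

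*Few types from $F$.* Consider the clusters that are interior to a block of side $r$ meeting $Q'$. The expected number of types in $F$ that they realise is $O(L^2x|F|)=O(|F|r^{-4})$. With the previous step, whp the interior clusters of $Q'$ realise at most $s=|F|r^{-3}$ types in $F$.

*The generator.* With probability bounded away from $0$, the interior of $Q'$ contains a non-white circuit around $Q$ and a white circuit around that one. The cluster $C$ of the first circuit is then interior to $Q'$, and $Q\subseteq I(C)$. Let $E'$ be the event that such circuits exist, that there are at least $k$ successes, and that the interior clusters of $Q'$ realise at most $s$ types in $F$. Select $C$, using a fixed rule to choose the circuit. Then $\Pr(E')=\Omega(1)$.

If $E'$ holds and $\tau(C)=T$, then $|\mathrm{sub}(T)\cap F|\le s$, and all types selected by the translates lie in this set. For each $T$, this has probability at most
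$$\big(s\cdot O(r^2/|F|)\big)^k=O(1/r)^k.$$
For large $m$ we thus have an $(11L,\ k+O(1),\ k)$-generator, with $\log L=o(k)$.

*Perturbation.* One constant $K$ serves in Lemma 6 for all $\varepsilon\in[1/4,1/2]$. Fix $m$ so large that the lemma gives $\alpha>3/4$ for this generator, even with $h$ lowered by $1$. The generator involves finitely many cells, so its probabilities are continuous in $\varepsilon$. With $h$ lowered by $1$, it therefore remains a generator for all $\varepsilon$ near $1/2$. For such $\varepsilon<1/2$ the law is subcritical and $\alpha>3/4$. By Theorem 2, $\alpha=1$. ∎

By Theorem 3(1), $\alpha\to0$ as $\varepsilon\to0$ for fixed $q$. Theorems 2–4 thus have the following consequence.

**Corollary 2.** *Let $d=2$ and $q\ge1$, or let $d\ge3$ and $q$ be large enough. For uniform noise, $\alpha$ is discontinuous at some density strictly between $0$ and $p_c$.*

## 7 A Larger Example

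The two bisimilarities are separated in [1] by a triangle whose edges have one colour, while its vertices and interior have another. We tile the torus with this pattern and add noise.

Let $d=2$, with colours white, red and green. The *base colour* of an edge is red, and that of a vertex or triangle is white. Each cell keeps its base colour with probability $1-\varepsilon$, and takes each other colour with probability $\varepsilon/2$. Without noise there are two weak classes and three simplicial classes. With noise the two equivalences are far apart.

**Theorem 5.** *There is an absolute constant $K$ such that, for this law and every sufficiently small fixed $\varepsilon>0$, whp*
$$W_n\le N^{K/\log(1/\varepsilon)}\qquad\text{and}\qquad S_n\ge N^{1-K/\log(1/\varepsilon)}.$$

*Proof.* *Upper bound.* Here $\Delta=12$, and no two edges are adjacent cells. So in a shape with $k$ cells, other than a single red edge, at least $k/13$ cells differ from their base colour. Its weight is at most $\varepsilon^{k/13}$. By (G1), the law is subcritical for small $\varepsilon$.

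There are three shapes consisting of a single red edge, and they have no holes. Take $z=4$ and $\beta\le1/2$. By (3), the left side of (2) is at most
$$3+\kappa\sum_{k\ge1}\big(24e^{1+4b}\varepsilon^{\beta/13}\big)^k.$$
This is at most $4$ when $\beta$ is a large constant times $1/\log(1/\varepsilon)$. Lemma 12 and Theorem 1 give the bound on $W_n$.

*Lower bound.* Let $k\ge1$ and $L=\lceil\sqrt{k/\varepsilon}\,\rceil$. Let $Y$ be a set of $k$ vertices in $[0,L)^2$. The *pattern* of $Y$ gives the block $[-4L,4L]^2$ its base colours, except that the following cells are green:

- the vertices in $Y$;
- the vertex $p=(-L,0)$ and exactly one triangle at $p$;
- the vertex $p'=(0,-L)$ and all six triangles at $p'$.

Define the $\mathrm{SLCS}_\gamma$ formulas
$$\begin{aligned}
V&=\neg\mathsf{red}\wedge\Diamond\mathsf{red},\\
X\Phi&=V\wedge\Diamond\,\eta(\mathsf{red},V\wedge\Phi),\\
P&=V\wedge\mathsf{green}\wedge\Diamond\mathsf{white}\wedge\Diamond(\mathsf{green}\wedge\neg\Diamond\mathsf{red}),\\
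P'&=V\wedge\mathsf{green}\wedge\neg\Diamond\mathsf{white}.
\end{aligned}$$
Away from the boundary of the pattern, $V$ defines the vertices, $P$ defines $p$, and $P'$ defines $p'$. At a vertex, $X\Phi$ says that $\Phi$ holds at a vertex at most one edge away.

A vertex $(i,j)\in[0,L)^2$ is at edge distance $L+i$ from $p$ and $L+j$ from $p'$. So the origin satisfies
$$X^L\big(\mathsf{green}\wedge X^{L+i}P\wedge\neg X^{L+i-1}P\wedge X^{L+j}P'\wedge\neg X^{L+j-1}P'\big)$$
iff $(i,j)\in Y$. The evaluation never leaves the block. Hence the centres of different patterns are not simplicial bisimilar.

There are $\binom{L^2}{k}\ge\varepsilon^{-k}$ patterns. Each has probability at least
$$(\varepsilon/2)^{k+9}(1-\varepsilon)^{O(L^2)}\ge(\varepsilon/K_1)^{k+9},$$
where $K_1>1$ is an absolute constant. Choose $k$ maximal such that the right side is at least $e^{\sqrt{\log N}}/N$. The torus contains $\Omega(N/\log N)$ disjoint blocks of the required side. So a given pattern is missing with probability $o(1/N)$.

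Fix $\lceil\varepsilon^{-k}\rceil\le N$ patterns. Whp all of them occur, and then
$$S_n\ge\varepsilon^{-k}=N^{\log(1/\varepsilon)/\log(K_1/\varepsilon)-o(1)}.$$
This gives the claim for any $K>\log K_1$. ∎

## 8 Conclusions

For subcritical colour laws on the regular toroidal mesh, the size of the minimal model modulo weak simplicial bisimilarity has an exponent (Thm. 1). That exponent avoids the interval $(1-1/d,1)$ (Thm. 2), and the interval cannot be enlarged (Cor. 1). Under sparse uniform noise, minimisation thus reduces the model by a power of its size without help from any exact symmetry. The power saving is lost before the noise percolates, in dimension two and, with enough colours, in every dimension (Thms. 3 and 4). On a noisy version of the triangle of [1], the weak equivalence gives a far greater reduction than the strong one (Thm. 5).

Several questions remain open. We have not proved that $\alpha$ is monotone in the density of uniform noise, so there might be more than one jump. We do not know whether Theorem 4 has an analogue for $d\ge3$ with few colours. Finally, our estimates of $W_n$ do not cover critical or supercritical laws.

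## References

1. Bezhanishvili, N., Ciancia, V., Gabelaia, D., Jibladze, M., Latella, D., Massink, M., de Vink, E.P.: Weak simplicial bisimilarity for polyhedral models and SLCS$_\eta$ – extended version. arXiv:2404.06131 (2024)
2. Bezhanishvili, N., Bussi, L., Ciancia, V., Gabelaia, D., Jibladze, M., Latella, D., Massink, M., de Vink, E.P.: Weak simplicial bisimilarity and minimisation for polyhedral model checking. arXiv:2411.11428 (2024)
3. Bezhanishvili, N., Ciancia, V., Gabelaia, D., Grilletti, G., Latella, D., Massink, M.: Geometric model checking of continuous space. Log. Methods Comput. Sci. 18(4) (2022)
4. Ciancia, V., Groote, J.F., Latella, D., Massink, M., de Vink, E.P.: Spatial model checking of images via minimised models and branching bisimilarity. arXiv:2606.31344 (2026)
5. Babai, L., Erdős, P., Selkow, S.M.: Random graph isomorphism. SIAM J. Comput. 9 (1980)
6. Anastos, M., Kwan, M., Moore, B.: Smoothed analysis for graph isomorphism. arXiv:2410.06095 (2024)
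7. Flajolet, P., Sipala, P., Steyaert, J.-M.: Analytic variations on the common subexpression problem. In: ICALP 1990, LNCS 443. Springer (1990)
8. Karlin, S.: Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17 (1967)
9. Sarnak, P., Wigman, I.: Topologies of nodal sets of random band-limited functions. Comm. Pure Appl. Math. 72 (2019)
10. Noh, J.D., Lee, H.K., Park, H.: Scaling of cluster heterogeneity in percolation transitions. arXiv:1106.0354 (2011)
11. Antunović, T., Veselić, I.: Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs. J. Stat. Phys. 130 (2008), arXiv:0707.1089
12. Kesten, H.: Percolation Theory for Mathematicians. Birkhäuser (1982)
13. Timár, Á.: Boundary-connectivity via graph theory. Proc. Amer. Math. Soc. 141 (2013)

## A Detailed Proofs

### A.1 Proof of Lemma 1

We first show, by induction on formulas, that cells in bisimilar regions agree on every formula. This includes cells in the same region. Only $\eta(\Phi_1,\Phi_2)$ needs an argument.

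A witnessing path from $\sigma$ visits regions $A_0\to\dots\to A_r$ that satisfy $\Phi_1$. It ends in a region $B$ that satisfies $\Phi_2$, where $B=A_r$ or $A_r\downarrow B$. Match these transitions from the region of the other cell $\sigma'$. By the induction hypothesis, all cells of the matching regions satisfy $\Phi_1$ and $\Phi_2$ respectively. Regions are connected, so the matching sequence lifts to a witnessing path from $\sigma'$.

Conversely, we show that logical equivalence of regions is a bisimulation. The model is finite, so each region $A$ has a formula $\chi_A$ that defines its equivalence class. Let $A$ and $A'$ be equivalent. Then they have the same colour.

If $A\downarrow B$, then $A$ satisfies $\eta(\chi_A,\chi_B)$, and so does $A'$. A witnessing path from $A'$ keeps its colour until the last step, so it stays in $A'$ until then. As $A$ and $B$ have different colours, the last step gives $A'\downarrow B'$ with $B'$ equivalent to $B$.

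If $A\to B$, then $A'$ satisfies $\eta(\chi_A\vee\chi_B,\chi_B)$. A witnessing path stays in $A'$ until its first cell that satisfies $\chi_B$. This gives $A'\to B'$ with $B'$ equivalent to $B$. ∎

### A.2 Proof of Lemma 3

Let $H$ be any component of $G\setminus C$. Its *rim* is the set of its cells that are adjacent to $C$. The rim is white. We show, following [13], that it is connected.

Otherwise, split the rim into non-empty, mutually non-adjacent sets $R_1$ and $R_2$. Let $J$ be the set of edges between $C$ and $R_1$. Since $C$ and $H$ are connected, there is a cycle that goes from $C$ to $R_1$, continues within $H$ to $R_2$, and returns to $C$. It uses exactly one edge of $J$.

Now consider a triangle with an edge in $J$. Its third cell lies in $C$ or in $R_1$, so the triangle has exactly two edges in $J$. Every sum of triangles therefore has an even number of edges in $J$. This contradicts (G3).

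(1) Let $C'$ be a cluster in a hole $H$ of $C$. The set $G\setminus H$ is connected, infinite and disjoint from $C'$. Hence $I(C')\subseteq H$.

If neither cluster lies in a hole of the other, then $I(C)$ is connected and disjoint from $C'$. So it lies in the infinite component of $G\setminus C'$, and the islands are disjoint. Only cells of $C$ have neighbours outside $I(C)$, and likewise for $C'$. Distinct clusters are non-adjacent, so the islands are non-adjacent.

(2) Let $A$ be what remains of $H$. It is white. No cell of a deleted island is adjacent to $C$, so $A$ contains the rim of $H$.

Let $I(C')$ be a deleted island. The cells adjacent to it from outside form the rim of the infinite component of $G\setminus C'$. This rim is white and so lies in $H$. By (1) it lies in $A$. Since it is connected, any path in $H$ between cells of $A$ can be rerouted around $I(C')$ through this rim. Hence $A$ is connected. Its neighbours are all non-white, so it is a region.

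(3) Islands have bounded size, so each lies in a maximal one. The argument for (2) applies with $G$ in place of $H$. ∎

### A.3 Proof of Lemma 11

Let $\Gamma^+(C)$ be $\Gamma(C)$ with the transitions from $*$ into the island added. We prove the following by induction on nesting. If $C$ and $C'$ have the same code, there is a bisimulation between $\Gamma^+(C)$ and $\Gamma^+(C')$ that relates $*$ to $*$ only, and relates every region to at least one region.

Relate $*$ to $*$, each region of $C$ to its translate, and each lake to the corresponding lake. By Lemma 3, the transitions among these states are determined by the common shape.

For each pair of maximal islands in corresponding holes whose clusters have the same code, add the relation given by the induction hypothesis, with the two lakes in the role of $*$. Every maximal island in a hole has such a partner, because the sets of codes agree. So every transition from a lake into an island is matched. Transitions from regions of these islands are matched by the induction hypothesis.

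Deleting the outgoing transitions of $*$ leaves a bisimulation between $\Gamma(C)$ and $\Gamma(C')$. Hence $\tau(C)=\tau(C')$. ∎
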